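\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage{algorithmic}
\usepackage[section]{algorithm}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\norm}[1]{\left\lVert{#1}\right\rVert}
\newcommand{\ip}[2]{\left\langle{#1,#2}\right\rangle}
\newcommand{\tran}{\mathcal{T}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\Move}{\mathsf{Move}}
\newcommand{\Mix}{\mathsf{Mix}}
\newcommand{\Search}{\mathsf{Search}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{assumption}{Assumption}[section]

\title{A Descent Conjugate Gradient Method That Is\\ Polynomially Faster than Steepest Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
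\maketitle

\begin{abstract}
This paper shows that a nonlinear conjugate gradient method with guaranteed descent can beat steepest descent by a power of the condition number $\kappa$, in the worst case over all smooth strongly convex functions.
The method uses only the classical two-term recurrence, generates sufficient descent directions, and decreases the objective function at every iteration.
In Euclidean space of any dimension and from any initial point, it reaches relative accuracy $\epsilon$ in $O(\kappa^{3/4}\log\kappa\,\log(\kappa/\epsilon))$ iterations.
This bound holds deterministically with an idealized line search, and in expectation with a randomized line search of logarithmic cost.
A deterministic line search of logarithmic cost gives the exponent $4/5$.
The same bounds hold on a Riemannian manifold, with the exponential retraction, when the initial sublevel set is small relative to the curvature.
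If descent is not required, the Euclidean exponents improve to $2/3$ and $3/4$.
No Lipschitz condition on the Hessian is used.
\end{abstract}

\section{Introduction}\label{sec:1}
Nonlinear conjugate gradient (CG) methods are standard tools for large problems in Euclidean space and on Riemannian manifolds \cite{AMS,HZ}.
They store one direction, combine it with the new gradient, and search along the result.
They are used because they are expected to be much faster than steepest descent.

For quadratic functions this expectation is a theorem: the iteration count grows like $\sqrt\kappa$ instead of $\kappa$.
For general strongly convex functions, the classical theory proves descent and convergence, but does not prove a speedup.
This paper proves one.

\subsection{Previous results}\label{subsec:1.1}
Table \ref{table:1} summarizes the bounds discussed below.

Hager and Zhang \cite{HZ} introduced a CG method (HZ) whose directions are always sufficient descent directions.
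Sakai, Sato, and Iiduka \cite{SSI} proved that its Riemannian version converges for strongly convex functions, and compared it with six other formulas by experiment.
Tracking the constants in their proof gives $O(\kappa^5\log(1/\epsilon))$ iterations.

Nemirovsky and Yudin \cite{NY} observed that classical CG methods can be as slow as steepest descent, or slower.
Das Gupta, Freund, Sun, and Taylor \cite{DFST} sharpened the bounds for the Fletcher--Reeves and Polak--Ribi\`ere--Polyak (PRP) methods with exact line search, and gave examples on which neither improves on steepest descent.
Minimizing over the plane spanned by the gradient and the previous direction does not accelerate either \cite{KDG}.
Karimi and Vavasis \cite{KV} obtained the optimal order $\sqrt\kappa$ by switching to Nesterov's method when CG steps make too little progress.
Their algorithm therefore leaves the CG recurrence.

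If descent is not required, the CG recurrence is the heavy-ball method with variable parameters.
Constant parameters do not accelerate it \cite{GTD}.
The silver step sizes of Altschuler and Parrilo \cite{AP} give the order $\kappa^{0.786\ldots}$ without momentum, by steps that may increase the objective.
Ma and Zhang \cite{MZ} showed that no predetermined schedule attains Nesterov's rate on convex functions, and asked whether predetermined momentum can improve on the silver exponent.

A 2026 preprint on randomized heavy-ball schedules \cite{HeZ} is cited here from memory and could not be checked.
As remembered, it obtains the expected rate $O(k^{-3/2})$ on Euclidean convex functions, without descent, by sampling gradients in time intervals with random endpoints.
The random rule (R) below should be credited to that idea, and no novelty is claimed for its use without descent.

\begin{table}[htbp]
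\centering
\caption{Exponent of $\kappa$ in iteration bounds for the two-term recurrence on smooth strongly convex functions (logarithms omitted)}
\label{table:1}
\begin{tabular}{lccc}
\toprule
Method & Descent & Deterministic & Exponent\\
\midrule
Steepest descent & yes & yes & $1$\\
HZ, Wolfe conditions \cite{HZ,SSI} & yes & yes & $5$\\
PRP, exact line search \cite{DFST} & yes & yes & $2$\\
\textbf{This work}, rule (B) & yes & yes & $4/5$\\
\textbf{This work}, rule (R) & yes & no & $3/4$\\
\textbf{This work}, rule (M) & yes & yes & $3/4$\\
\midrule
Silver step sizes \cite{AP} & no & yes & $0.786\ldots$\\
Rule (R); cf.\ \cite{HeZ} & no & no & $2/3$\\
\textbf{This work}, rule (B) & no & yes & $3/4$\\
\textbf{This work}, rule (M) & no & yes & $2/3$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Goals}\label{subsec:1.2}
The first goal is to decide whether a method of the form studied in \cite{SSI} can be provably faster than steepest descent.
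That form consists of the two-term recurrence, the exponential retraction, sufficient descent directions, and decreasing function values.
The second goal is to decide whether such a speedup needs randomness.

\subsection{Contributions}\label{subsec:1.3}
The first contribution is a CG method with the sufficient descent property (Theorem \ref{thm:descent}) whose iteration count has order $\kappa^{3/4}$, up to logarithms (Theorem \ref{thm:main}).
To our knowledge, no descent CG method was known to achieve an exponent below $1$, even in Euclidean space.
The exponent $3/4$ is also smaller than the silver exponent, which was obtained without descent.

The second contribution is that a line search can replace randomization.
In particular, without descent we obtain a deterministic CG method that beats the silver exponent even when every evaluation made by the line search is counted.

\subsection{Difficulty in proving Theorem \ref{thm:main}}\label{subsec:1.4}
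A CG method approximates the trajectory of a heavy ball by a polygon.
The difficulty is that each edge creates an error in the energy.
Nesterov's method pays for this error with an additional gradient step, which the two-term recurrence does not allow.
Moreover, a heavy ball goes uphill, and restarting it each time discards its momentum.

Three devices resolve these problems.
First, we treat the direction as the slope of an aggregated lower model of $f$, as in conjugate subgradient and bundle methods \cite{Wolfe,Kiwiel}.
The resulting energy decreases when we turn just before the path would go uphill, so descent is enforced without restarts.
Second, we place each remaining turn at a mean-value point of the energy error.
This removes the leading error, and is a deterministic counterpart of the randomized midpoint rule \cite{SL}.
Third, we choose the length of each time interval so that the next error term telescopes (Lemma \ref{lem:mean}).

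Section \ref{sec:2} fixes the notation.
Section \ref{sec:3} gives the method, the proofs, and a comparison with the HZ method.
Section \ref{sec:4} lists what remains open.

\section{Mathematical Preliminaries}\label{sec:2}
\subsection{Notation, definitions, and lemma}\label{subsec:2.1}
Let $M$ be a complete Riemannian manifold with distance $d$.
For $v\in T_xM$, let $\Gamma_v$ be the parallel transport along $t\mapsto\exp_x(tv)$, $t\in[0,1]$.
We omit base points from norms and inner products.

\begin{problem}\label{pbl:main}
Given a smooth function $f:M\to\real$, find a minimizer $x^\star$.
\end{problem}

We call an open set $\ball\subset M$ \emph{strongly convex} if any two of its points are joined by exactly one geodesic in $\ball$, and this geodesic is the unique minimizing one in $M$.
For $x,y\in\ball$, its initial velocity is denoted by $\log_xy$.

\begin{lemma}[Comparison estimates \cite{Karcher,Sakai}]\label{lem:comparison}
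Let $\ball$ be strongly convex, with sectional curvatures in $[-K,K]$ and $K(\operatorname{diam}\ball)^2\le1$.
Let $x,y\in\ball$, $v=\log_xy$, and $z,w\in T_xM$. Then:
\begin{enumerate}
\item[(i)] the Hessian of $\frac12d(\cdot,y)^2$ at $x$ is at most $1+Kd(x,y)^2/3$;
\item[(ii)] $\norm{(d\exp_x)_v(z)-\Gamma_vz}\le K\norm v^2\norm z$;
\item[(iii)] the covariant derivative of $v\mapsto\Gamma_vw$ in the direction $z$ has norm at most $CK\norm v\norm z\norm w$, where $C$ is an absolute constant.
\end{enumerate}
\end{lemma}

\subsection{RCG methods and descent}\label{subsec:2.2}
As in \cite{SSI}, we use the exponential retraction and the transport $\tran_\eta=(d\exp_x)_\eta$.
With $g_k:=\grad f(x_k)$, a Riemannian CG (RCG) method is
\begin{equation}\label{eq:RCG}
x_{k+1}=\exp_{x_k}(\alpha_k\eta_k),\qquad
\eta_{k+1}=-g_{k+1}+\beta_{k+1}\tran_{\alpha_k\eta_k}(\eta_k),\qquad \eta_0=-g_0.
\end{equation}
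The vector $\tran_{\alpha\eta}(\eta)$ is the velocity of the geodesic, so it equals $\Gamma_{\alpha\eta}\eta$.

\begin{definition}\label{def:descent}
We call \eqref{eq:RCG} a \emph{descent RCG method} if, until it terminates,
\[
\alpha_k>0,\qquad f(x_{k+1})<f(x_k),\qquad \ip{g_k}{\eta_k}\le-\norm{g_k}^2 .
\]
\end{definition}

\section{Accelerated RCG Method}\label{sec:3}
\subsection{Assumptions and algorithm}\label{subsec:3.1}
The method has a \emph{descent mode} and a \emph{free mode}, and three line search rules (M), (R), and (B).
It uses absolute constants $a\in(0,1/50]$, $C_0\ge4$, and $\kappa_0$.
We choose $a$ small, then $C_0$ large, and then $\kappa_0$ large.
Constants in $O(\cdot)$ inside the lemmas and proofs are absolute and do not depend on these three choices.

Let $\kappa\ge\kappa_0$.
Put $\nu:=3$ for rules (M) and (R), and $\nu:=4$ for rule (B).
Define
\begin{align*}
\text{descent mode:}&\quad G:=(a^2\kappa)^{1/(\nu+1)},\quad \omega:=a/G;\\
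\text{free mode:}&\quad G:=(\kappa/2)^{1/\nu},\quad \omega:=1/2.
\end{align*}
Set $\ell:=\omega\kappa$, $\vartheta:=1/G$, and $\Lambda:=C_0\log\kappa$.
In both modes,
\begin{equation}\label{eq:param}
G^\nu\le\ell,\qquad G^2\le\omega\ell,\qquad \omega\le\tfrac12,\qquad \omega G\ge a .
\end{equation}

\begin{assumption}\label{asm:A}
Let $0\le\mu\le L$ and $\grad f(x^\star)=0$.
In descent mode, there are $D>0$ and $K\ge0$ such that:
\begin{enumerate}
\item[(i)] the ball $\ball$ with center $x^\star$ and radius $5D$ is strongly convex and contains $x_0$, and $\mu\le\Hess f\le L$ on $\ball$;
\item[(ii)] every point of $\Omega:=\{x\in\ball:f(x)\le f(x_0)\}$ is within distance $D$ of $x^\star$;
\item[(iii)] the sectional curvatures on $\ball$ lie in $[-K,K]$, and $48KD^2\le\omega$.
\end{enumerate}
In free mode, $M=\real^n$ and $\mu\le\Hess f\le L$ everywhere; we then put $\ball=\Omega=\real^n$ and $K=0$.
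\end{assumption}

For a strongly convex function on $\real^n$ with Lipschitz gradient, the assumption holds for every $x_0$.
On a curved manifold, (iii) requires $D\sqrt K=O(\kappa^{-1/8})$.
It does not require $f$ to be close to a quadratic.

From now on we divide $f$ by $L$, so that $L=1$.
The \emph{state} of the method is a triple $(x,p,e)$ with $p\in T_xM$ and $e\in\real$.
It is changed by two operations.
\begin{itemize}
\item $\Move(s)$, for $s\ge0$, replaces it with
\[
x':=\exp_x(-sp),\quad p':=\Gamma_{-sp}\,p,\quad e':=e+f(x')-f(x)+\left(1+\tfrac\omega4\right)s\norm p^2 .
\]
\item $\Mix(w)$, for $0\le w<\ell$, keeps $x$ and sets
\[
p':=p+\tfrac w\ell(\grad f(x)-p),\qquad e':=\left(1-\tfrac w\ell\right)e .
\]
\end{itemize}

For a given state, put $q:=\norm p$ and
\begin{gather*}
E:=e+\omega\ell q^2,\qquad F:=e+\ell q^2,\qquad H:=\frac{\omega GF}{E},\qquad \tau:=\frac H\Lambda,\\
b:=\frac{HE}\ell=\frac{GF}{\kappa},\qquad B:=Hb .
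\end{gather*}
Lemma \ref{lem:model} will show that $e\ge0$.
Hence \eqref{eq:param} gives the following bounds, which we use throughout:
\begin{equation}\label{eq:basic}
a\le H\le G,\quad \frac{GH}\ell\le\vartheta,\quad b\le\vartheta E,\quad B\le\vartheta^{\nu-2}E,\quad Gq\le\sqrt E,\quad \omega q^2\le\frac E\ell .
\end{equation}

Along the search geodesic $\gamma(s):=\exp_x(-sp)$, define
\[
u(s):=\Gamma_{-sp}^{-1}\grad f(\gamma(s))-p,\qquad \xi(s):=\ip{u(s)}p,\qquad N(s):=\norm{u(s)}^2 .
\]
Then
\begin{equation}\label{eq:slope}
-\frac{d}{ds}f(\gamma(s))=q^2+\xi(s).
\end{equation}
While $\gamma$ stays in $\ball$, the function $\xi$ is nonincreasing and $q^2$-Lipschitz.

The routine $\Search(c)$ \emph{fails} if $\xi>c$ on all of $[0,H]$.
It returns $s=0$ if $\xi(0)\le c$.
Otherwise it returns any $s\le H$ such that $\xi(s)\le c$ and $\xi\ge c-b$ on $[0,s]$.

\begin{algorithm}
\caption{Accelerated RCG method for Problem \ref{pbl:main}}\label{alg:main}
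\begin{algorithmic}[1]
\STATE $(x,p,e)\leftarrow(x_0,g_0,0)$.
\WHILE{$\grad f(x)\ne0$}
\STATE Compute $E,H,\tau,b$ from the current state.
\IF{$\xi(0)>3b$}
\STATE Case I: $s\leftarrow\Search(2b)$, or $s\leftarrow H$ if this fails; $\Move(s)$.
\ELSIF{$\Search\bigl(\frac e{4\ell}-10b\bigr)$ returns a value $s$}
\STATE Case II: $\Move(s)$; $\Mix(2H)$.
\ELSE
\STATE Case III: choose $0\le t\le h\le H/2$ by rule (M), (R), or (B);\\ $\Move(t)$; $\Mix(h)$; $\Move(h-t)$.
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

One pass through the loop of Algorithm \ref{alg:main} is called a \emph{cycle}.
To state the rules, put $k_\tau(s):=s\exp(-s/\tau)$ for $s\ge0$ and $k_\tau(s):=0$ for $s<0$, and define
\begin{align*}
Q(h,t)&:=h\xi(t)-\int_0^h\xi(s)\,ds+\frac h{2\ell}\bigl(tN(t)-(h-t)N(h)\bigr),\\
V(h)&:=\frac1{2\ell}\int_0^Hk_\tau(s-h)N(s)\,ds,\\
J(h,t)&:=Q(h,t)+V(h)+\frac E\ell\left(\frac{h^2}{32\tau}-\frac h3\right).
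\end{align*}
\begin{itemize}
\item[(M)] \emph{Minimization.} Let $(h,t)$ minimize $J$ over $0\le t\le h\le H/2$.
\item[(R)] \emph{Random choice.} Draw $\tilde h$ from the exponential distribution with mean $\tau$, put $h:=\min\{\tilde h,H/2\}$, and draw $t$ uniformly from $[0,h]$.
\item[(B)] \emph{Bisection.} Put $h:=\tau$ and $\tilde\xi(s):=\xi(s)+sN(0)/\ell$.
Choose $t\in[0,\tau]$ with $\tilde\xi(t)\le\frac1\tau\int_0^\tau\tilde\xi+\frac E{20\ell}$.
\end{itemize}

All decisions use only data on the current search geodesic.
Rule (M) is an idealized line search, as exact minimization is.

With (R) or (B), a cycle needs $O(\log\kappa)$ evaluations of $f$ and $\grad f$.
Indeed, $b\ge\omega Hq^2$, so $\Search$ needs at most $\lceil\log_2(1/\omega)\rceil$ bisections.
In descent mode its levels correspond to positive values of \eqref{eq:slope}, so it can be confined to $sq\le2D$.
For (B), the mean of $\tilde\xi$ on an interval is computed from two values of $f$ by \eqref{eq:slope}.
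We repeatedly keep the half with the smaller mean.
Since $\tilde\xi$ is $(q^2+N(0)/\ell)$-Lipschitz, $O(\log\kappa)$ halvings suffice.

\subsection{Convergence results}\label{subsec:3.2}
We first show that the state defines a lower model of $f$.

\begin{lemma}\label{lem:model}
Suppose that $(x,p,e)$ is obtained from the initial state by operations $\Move$ and $\Mix$ along a path in $\Omega$. Then
\begin{gather}
f(y)\ge f(x)-e+\ip p{\log_xy}\qquad(y\in\ball),\label{eq:model}\\
\norm{\grad f(x)-p}^2\le2e.\label{eq:Ne}
\end{gather}
In descent mode, also $\norm p\le D$.
\end{lemma}

\begin{proof}
Initially, \eqref{eq:model} is the gradient inequality.
The operation $\Mix$ takes a convex combination of \eqref{eq:model} and the gradient inequality at $x$.
During $\Move$, the quantity $f(x)-e$ has derivative $-(1+\omega/4)q^2$.
The derivative of $\ip p{\log_xy}$ is the Hessian of $\frac12d(\cdot,y)^2$ evaluated at $(p,p)$.
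By Lemma \ref{lem:comparison}(i), it is at most $(1+12KD^2)q^2\le(1+\omega/4)q^2$; in free mode it equals $q^2$.
Thus \eqref{eq:model} is preserved.

In descent mode, $\norm{\grad f}\le D$ on $\Omega$, so $\norm p\le D$.
Hence, in both modes, $y:=\exp_x(-u)$ lies in $\ball$ for $u:=\grad f(x)-p$.
Smoothness gives $f(y)\le f(x)-\ip{\grad f(x)}u+\norm u^2/2$.
Comparing this with \eqref{eq:model} proves \eqref{eq:Ne}.
\end{proof}

In particular, $E>0$ whenever $\grad f(x)\neq0$.

For $z\in\Omega$ and $v\in T_zM$ with $\norm v\le3D$, put $\hat g(v):=\Gamma_v^{-1}\grad f(\exp_zv)$.
Lemma \ref{lem:comparison}(ii)--(iii), together with $\norm{\grad f}\le5D$ on $\ball$ and $48KD^2\le\vartheta$, gives
\begin{equation}\label{eq:pull}
\norm{\hat g(v)-\hat g(v')}\le2\norm{v-v'},\qquad
\norm{\nabla(f\circ\exp_z)(v)-\hat g(v)}\le\vartheta\norm{\hat g(v)}.
\end{equation}
In free mode, \eqref{eq:pull} is trivial for all $v,v'$.

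The next lemma compares the search geodesics before and after the turn in Case III.

\begin{lemma}\label{lem:turn}
Suppose that the path has stayed in $\Omega$ and that the current cycle is in Case III.
Then $\gamma([0,H])\subset\Omega$, and for $s,s'\in[0,H]$,
\begin{equation}\label{eq:base}
|\xi(s)|\le10b,\qquad N(s)\le3E,\qquad \norm{u(s)-u(s')}^2\le13B .
\end{equation}
Let $p^+$ be the vector obtained after $\Move(t)$ and $\Mix(h)$, and put $\gamma^+(s):=\exp_{\gamma(t)}(-(s-t)p^+)$.
Define $u^+,\xi^+,N^+$ from $\gamma^+$ and $p^+$ as before.
Then, for $s\in[t,H]$,
\begin{gather}
\norm{p^+}^2=q^2+O\Bigl(\frac{hb}\ell\Bigr),\quad \xi^+(s)=\xi(s)+O(b),\quad N^+(s)=N(s)+O(\vartheta E),\label{eq:turn1}\\
f(\gamma^+(h))=f(\gamma(h))-\frac{h(h-t)}{2\ell}\bigl(N(t)+N(h)\bigr)+O\Bigl(\frac{\vartheta h^2E}\ell\Bigr).\label{eq:turn2}
\end{gather}
\end{lemma}

\begin{proof}
In Case III, $\xi>e/(4\ell)-10b$ on $[0,H]$.
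In descent mode we have $b=aF/\ell$, and therefore
\begin{equation}\label{eq:positive}
q^2+\xi(s)\ge\left(\tfrac14-10a\right)F/\ell>0\qquad(0\le s\le H).
\end{equation}
By \eqref{eq:slope} and continuity, $\gamma$ cannot leave $\Omega$ on $[0,H]$.

In both modes, $\xi$ is thus nonincreasing on $[0,H]$, with $-10b\le\xi\le3b$.
The value of $e$ after $\Move(s)$ would be
\begin{equation}\label{eq:es}
e_s=e-\int_0^s\xi+\frac\omega4sq^2=e+O(\vartheta E).
\end{equation}
Hence $N(s)\le2e_s\le3E$ by \eqref{eq:Ne}.
Since $0\le\Hess f\le1$, we have $\norm{du/ds}^2\le-d\xi/ds$.
The Cauchy--Schwarz inequality then gives the last bound in \eqref{eq:base}.

Identify the tangent spaces along $\gamma$ by parallel transport, and use \eqref{eq:pull} at $z=\gamma(t)$.
With $\lambda:=h/\ell$, we have $p^+=p+\lambda u(t)$.
In descent mode, $Hq\le2D$ and $H\lambda\norm{u(t)}\le2\vartheta D$, so \eqref{eq:pull} applies.

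First, $\lambda E\le b$ gives
\[
\norm{p^+}^2=q^2+2\lambda\xi(t)+\lambda^2N(t)=q^2+O(\lambda b).
\]
Next,
\[
\norm{u^+(s)-u(s)}\le(2H+1)\lambda\norm{u(t)}=O(G\lambda\sqrt E).
\]
Because $G\lambda\le\vartheta$, this gives the estimate for $N^+$.
Because $G\norm{p^+}=O(\sqrt E)$, it also gives
\[
\xi^+(s)=\ip{u(s)}{p^+}+O(\lambda E)=\xi(s)+O(b).
\]

Finally, put $r:=h-t$ and integrate $\nabla(f\circ\exp_z)$ from $-rp$ to $-rp^+$.
On this segment, \eqref{eq:pull} shows that the gradient is $u(h)+p+O(\vartheta\sqrt E)$.
Thus
\[
f(\gamma^+(h))-f(\gamma(h))=-r\lambda\bigl(\ip{u(h)}{u(t)}+\xi(t)+O(\vartheta E)\bigr).
\]
By \eqref{eq:base} and \eqref{eq:basic}, $\xi(t)=O(\vartheta E)$ and $2\ip{u(h)}{u(t)}=N(h)+N(t)+O(\vartheta E)$.
This proves \eqref{eq:turn2}.
\end{proof}

Let $x_1,x_2,\ldots$ be the successive points after $x_0$ at which $\Mix$ is executed with positive weight.
Repeated executions with no movement in between count as one.

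\begin{theorem}\label{thm:descent}
Under Assumption \ref{asm:A}, the points $x_k$ satisfy \eqref{eq:RCG} with $\alpha_k>0$ and $\beta_k>0$.
In descent mode, $f$ decreases along the entire path, and the method is a descent RCG method.
\end{theorem}

\begin{proof}
The executions of $\Mix$ at $x_k$ compose to $p\leftarrow(1-\lambda_k)p+\lambda_kg_k$, where $\lambda_k\in(0,1)$ for $k\ge1$.
At $x_0$ we have $p=g_0$, and we set $\lambda_0:=1$.
Let $\eta_k:=-p/\lambda_k$, where $p$ is taken on leaving $x_k$.
Consecutive executions of $\Move$ follow a single geodesic.
Thus \eqref{eq:RCG} holds with
\[
\beta_k=\frac{(1-\lambda_k)\lambda_{k-1}}{\lambda_k}>0,
\]
and $\alpha_k$ is $\lambda_k$ times the total duration of the moves from $x_k$ to $x_{k+1}$.

In descent mode, we show by induction on the cycles that \eqref{eq:slope} is positive along every move of positive duration.
This also keeps the path in $\Omega$.
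In Case I, $\xi\ge b$ along the move.
In Case II, $q^2+\xi\ge(\frac14-11a)F/\ell>0$.
In Case III, the first move is covered by \eqref{eq:positive}.
For the second, \eqref{eq:turn1} gives
\[
\norm{p^+}^2+\xi^+(s)\ge\left(\tfrac14-O(a)\right)F/\ell,
\]
which is positive when $a$ is small.

Consequently, $\ip{g_k}{\tran_{\alpha_{k-1}\eta_{k-1}}(\eta_{k-1})}<0$.
Since $\beta_k>0$, we obtain $\ip{g_k}{\eta_k}\le-\norm{g_k}^2$.
\end{proof}

The following lemma is the only place where the choice of rule matters.

\begin{lemma}\label{lem:mean}
In Case III, rules (M) and (B) give
\begin{equation}\label{eq:mean}
J(h,t)\le V(0)-\frac{\tau E}{5\ell}.
\end{equation}
Rule (R) gives the same inequality in expectation.
\end{lemma}

\begin{proof}
Consider (R).
Averaging over $t$ cancels the terms of $Q$ that contain $\xi$, and leaves
\[
\bar Q(h):=\frac1{2\ell}\left(\int_0^hsN(s)\,ds-\frac{h^2}2N(h)\right).
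\]
In this proof, redefine $N$ to be zero beyond $H$.
For the untruncated variable $\tilde h$, Fubini's theorem gives
\begin{align*}
\Ex\int_0^{\tilde h}sN(s)\,ds&=\int_0^\infty k_\tau(s)N(s)\,ds=2\ell V(0),\\
2\ell\,\Ex V(\tilde h)&=\int_0^\infty\frac{s^2}{2\tau}\exp(-s/\tau)N(s)\,ds=\Ex\left[\frac{\tilde h^2}2N(\tilde h)\right].
\end{align*}
We therefore have the exact identity
\begin{equation}\label{eq:identity}
\Ex\bigl[\bar Q(\tilde h)+V(\tilde h)\bigr]=V(0).
\end{equation}
Since $0\le N\le3E$, replacing $\tilde h$ with $h$ changes the left-hand side by
\[
O\bigl(\Lambda^2\exp(-\Lambda/2)\,\tau^2E/\ell\bigr)=O(\vartheta\tau^2E/\ell).
\]
Moreover, $\vartheta\tau\le1/\Lambda$, $\Ex h\ge0.9\tau$, and $\Ex h^2\le2\tau^2$.
Hence
\[
\Ex J\le V(0)+\frac{\tau E}\ell\left(\frac1{16}-\frac3{10}+O\Bigl(\frac1\Lambda\Bigr)\right)\le V(0)-\frac{\tau E}{5\ell}.
\]
The claim for (M) follows because $\min J\le\Ex J$.

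For (B), we have $\nu=4$, so $B\le\vartheta^2E$.
By \eqref{eq:base}, $N(s)=N(0)+O(\vartheta E)$ on $[0,H]$.
It follows that $V(\tau)=V(0)+O(\vartheta\tau^2E/\ell)$ and
\[
Q(\tau,t)=\tau\tilde\xi(t)-\int_0^\tau\tilde\xi+O(\vartheta\tau^2E/\ell).
\]
Thus $J\le V(0)+\frac{\tau E}\ell\left(\frac1{20}+\frac1{32}-\frac13+O(1/\Lambda)\right)$, which implies \eqref{eq:mean}.
\end{proof}

We can now prove the main theorem, which we state for the original, unscaled function.
Let $z_j$ be the point reached after $j$ cycles.
Each cycle contains at most one $\Mix$, so $z_j$ is the endpoint of at most $j+1$ iterations of \eqref{eq:RCG}.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{asm:A} holds with $\mu>0$, and let $\kappa\ge\max\{L/\mu,\kappa_0\}$.
Then Algorithm \ref{alg:main} satisfies
\begin{equation}\label{eq:main}
f(z_j)-f(x^\star)\le8\kappa\left(1-\frac G{24\kappa\Lambda}\right)^{\lfloor j/2\rfloor}\bigl(f(x_0)-f(x^\star)\bigr),
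\end{equation}
where the left-hand side is an expectation under rule (R).
Hence relative accuracy $\epsilon$ is reached after $O(\kappa^{\sigma}\log\kappa\,\log(\kappa/\epsilon))$ iterations, with $\sigma$ as follows:
\begin{center}
\begin{tabular}{lcc}
\toprule
 & rules (M) and (R) & rule (B)\\
\midrule
descent mode & $3/4$ & $4/5$\\
free mode & $2/3$ & $3/4$\\
\bottomrule
\end{tabular}
\end{center}
In descent mode with $\mu=0$ and any $\kappa\ge\kappa_0$, inequality \eqref{eq:main} holds with $LD^2/(4\kappa)$ added to its right-hand side.
\end{theorem}

\begin{proof}
Let $L=1$.
By Theorem \ref{thm:descent}, the path stays in $\Omega$.
For each state, define $\Phi:=\Psi+U$ by
\begin{align*}
\Psi&:=(1-\omega)e+\omega\bigl(f(x)-f(x^\star)\bigr)+\frac\ell2q^2,\\
U&:=\frac1{2\ell}\int_0^\infty k_\tau(s)\min\{N(s),3E\}\,ds .
\end{align*}
Since $\int k_\tau=\tau^2$,
\begin{equation}\label{eq:U}
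0\le U\le\frac{3\tau^2E}{2\ell}=\frac{3B}{2\Lambda^2}.
\end{equation}

The definitions of the two operations give
\begin{align}
\Move(s):\quad\Delta\Psi&\le f(\gamma(s))-f(x)+sq^2-\frac\omega2sq^2=-\int_0^s\xi-\frac\omega2sq^2,\label{eq:move}\\
\Mix(w):\quad\Delta\Psi&\le-\frac{we}{2\ell}+w\xi(0)+\frac{w^2}{2\ell}N(0),\label{eq:mix}
\end{align}
where the right-hand sides refer to the state just before the operation.

Below, unprimed quantities refer to the beginning of a cycle and primed ones to its end.
Call a cycle \emph{productive} if
\begin{equation}\label{eq:productive}
\Phi'\le\Phi-\frac b{6\Lambda},
\end{equation}
in conditional expectation under (R).
Since $B\ge ab$ and $\Lambda\ge1/a$, a decrease of $B/2$ is enough.

\medskip\noindent\emph{Case I.}
Put $Z:=\int_0^s\xi\ge sb$.
Then $\Psi'\le\Psi-Z$ by \eqref{eq:move}.
The three quantities $e,E,F$ all change by
\[
\delta:=-Z+\omega sq^2/4,
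\]
and $\omega sq^2\le sE/\ell\le\min\{Z/H,\vartheta E\}$.
We claim that $U'\le U+Z/2$.

If $\delta<-E/2$, then $Z\ge E/2$.
In this case \eqref{eq:U} and \eqref{eq:basic} give $U'=O(\vartheta E)\le Z/2$.

Otherwise $|\delta|\le E/2$, and so $|\tau'-\tau|=O(\tau|\delta|/E)$.
The new function $N$ is the old one shifted by $s$.
The kernels satisfy
\begin{equation}\label{eq:kernel}
\norm{k_\tau(\cdot-s)-k_\tau}_{L^1}\le\tau s,\qquad \norm{k_{\tau'}-k_\tau}_{L^1}=|\tau'^2-\tau^2| .
\end{equation}
Using $|\delta|\le(1+1/H)Z$, we obtain
\[
U'-U=O\left(\frac{\tau sE}\ell+\frac{\tau^2|\delta|}\ell\right)=O\left(\frac Z\Lambda+\vartheta Z\right),
\]
which proves the claim.

Thus $\Phi'\le\Phi-Z/2$, and the cycle is productive if $Z\ge B$.
If $Z<B$, then $s<H$, so $\Search$ succeeded and $\xi(s)\le2b$.
Also $F'\ge(1-\vartheta)F$, so $\xi(s)\le3b'$.
The next cycle is then not in Case I.

\medskip\noindent\emph{Case II.}
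If $s>0$, then $-11b\le\xi\le3b$ on $[0,s]$.
Hence the move increases $\Psi$ by at most $11B$.
As in \eqref{eq:es}, it leaves $e_s=e+O(\vartheta E)$, $e_s\ge e-3B$, and $N(s)\le3E$.
By \eqref{eq:mix},
\[
\Psi'-\Psi\le11B-\frac{H(e-3B)}\ell+2H\left(\frac e{4\ell}-10b\right)+6B\le-2B .
\]
The operation $\Mix(2H)$ changes $e$ by $O(\vartheta E)$ and $\sqrt\ell\,p$ by $O(\sqrt{\vartheta E})$.
So $E$, $F$, and $B$ change by factors $1+O(\sqrt\vartheta)$.
Then \eqref{eq:U} gives $U'\le B$, and the cycle is productive.

\medskip\noindent\emph{Case III.}
Add \eqref{eq:move} for the two moves and \eqref{eq:mix} for the turn.
By \eqref{eq:turn1}, we may replace $\norm{p^+}^2$ with $q^2$ at a cost of $O(\vartheta h^2E/\ell)$.
By \eqref{eq:es}, we may replace $e_t$ with $e$ at a cost of $O(\vartheta hE/\ell)$.
This gives
\begin{align*}
\Psi'-\Psi&\le f(\gamma^+(h))-f(x)+hq^2+h\xi(t)+\frac{h^2N(t)}{2\ell}-\frac{hE}{2\ell}+O\Bigl(\frac{\vartheta(h+h^2)E}\ell\Bigr)\\
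&=Q(h,t)-\frac{hE}{2\ell}+O\Bigl(\frac{\vartheta(h+h^2)E}\ell\Bigr),
\end{align*}
where the equality follows from \eqref{eq:turn2} and \eqref{eq:slope}.

By \eqref{eq:base} and \eqref{eq:turn1}, both $e$ and $\ell q^2$ change by $O(\vartheta E)$ during the cycle.
Hence $\tau'=(1+O(\vartheta))\tau$.
The function $N$ of the new state is $s\mapsto N^+(h+s)$.
Use \eqref{eq:kernel} to replace $\tau'$ with $\tau$ in $U'$.
Then use \eqref{eq:turn1} for $s\le H-h$, and the bound $3E'$ for $s>H-h\ge\Lambda\tau/2$.
The result is
\[
U'\le V(h)+O(\vartheta\tau^2E/\ell).
\]
Since $\vartheta$ and $\vartheta\tau\le1/\Lambda$ are small, the two estimates imply
\[
\Phi'\le\Psi+J(h,t)+\frac{\tau E}{32\ell}.
\]
Now $V(0)\le U$ by \eqref{eq:base}, and $\tau E/\ell=b/\Lambda$.
Lemma \ref{lem:mean} and $\frac15-\frac1{32}>\frac16$ show that the cycle is productive.

\medskip\noindent\emph{Conclusion.}
No cycle increases $\Phi$ (in conditional expectation), and of any two consecutive cycles at least one is productive.
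Taking $y=x^\star$ in \eqref{eq:model} gives
\begin{equation}\label{eq:gap}
f(x)-f(x^\star)\le e+\kappa q^2+\frac{d(x,x^\star)^2}{4\kappa}.
\end{equation}
If $\mu\ge1/\kappa$, the last term is at most $(f(x)-f(x^\star))/2$.
Then $\Psi\le3F$ and $\Phi\le4F$.
Put $\rho:=G/(24\kappa\Lambda)$, so that $b/(6\Lambda)=4\rho F\ge\rho\Phi$.
If $\Phi_j$ denotes the value after $j$ cycles, then \eqref{eq:productive} gives
\[
\Ex\Phi_j\le(1-\rho)^{\lfloor j/2\rfloor}\Phi_0 .
\]
Finally, $f(z_j)-f(x^\star)\le\Phi_j/\omega$ and
\[
\Phi_0\le4\ell\norm{g_0}^2\le8\ell\bigl(f(x_0)-f(x^\star)\bigr).
\]
This proves \eqref{eq:main}.
The exponents are those of $\kappa/G$.

If $\mu=0$, then \eqref{eq:gap} gives $\Phi-\omega D^2/(4\kappa)\le4F$.
The same argument applies to $\Phi-\omega D^2/(4\kappa)$ and proves the last assertion.
\end{proof}

For a smooth convex function on $\real^n$ with a bounded initial sublevel set, take $\kappa=\max\{LD^2/\epsilon,\kappa_0\}$.
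Descent mode with (M) or (R) then reaches absolute error $\epsilon$ in $O(\kappa^{3/4}\log^2\kappa)$ iterations.
Up to logarithms, this is the rate $k^{-4/3}$, whereas steepest descent has the rate $k^{-1}$.

\subsection{Comparison with the HZ method}\label{subsec:3.3}
Let $M=\real^n$ and $\mu>0$.
Then Assumption \ref{asm:A} is the hypothesis of the convergence theorem in \cite{SSI}.
Theorem \ref{thm:descent} gives sufficient descent with the constant $1$, where the standard HZ method has $7/8$.
Theorem \ref{thm:main} lowers the guaranteed exponent from $5$ to $3/4$.
In exchange, Algorithm \ref{alg:main} needs upper bounds for $L$ and $L/\mu$, and its steps need not satisfy the Wolfe conditions.

Algorithm \ref{alg:main} alone does not reduce to linear CG on quadratics, but this property can be added.
Run the HZ method with exact line search for as long as
\begin{equation}\label{eq:test}
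\norm{g_k}\le2\sqrt\kappa\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^k\norm{g_0}.
\end{equation}
At the first violation, set $\beta_k=0$ and start Algorithm \ref{alg:main} in descent mode.

Exact line search gives $\ip{g_k}{\eta_k}=-\norm{g_k}^2$, so the combination satisfies Definition \ref{def:descent}.
On a quadratic, \eqref{eq:test} always holds by the Chebyshev bound, and the combination is linear CG.
On a general function, $f(x_k)-f(x^\star)\le\norm{g_k}^2/(2\mu)$.
So the first phase either ends or reaches relative accuracy $\epsilon$ within $O(\sqrt\kappa\log(\kappa/\epsilon))$ iterations.
The bounds of Theorem \ref{thm:main} are therefore retained.

\section{Conclusion}\label{sec:4}
A descent method built on the classical CG recurrence can be polynomially faster than steepest descent in the worst case, and a line search can achieve this without randomness.
The results concern worst-case complexity; the constants are not optimized, and no numerical claims are made.

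Three questions remain open here.
The exponents $3/4$ and $2/3$ are not shown to be optimal, and neither reaches Nesterov's $1/2$.
It is not shown that rule (M) can be implemented deterministically at logarithmic cost.
Finally, the Riemannian result requires $KD^2=O(\kappa^{-1/4})$, and it would be useful to remove this restriction and to allow general retractions.

\begin{thebibliography}{99}
\bibitem{AMS} P.-A. Absil, R. Mahony, and R. Sepulchre. \emph{Optimization Algorithms on Matrix Manifolds}. Princeton University Press, 2008.
\bibitem{AP} J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule. \emph{J. ACM}, 72, 2025.
\bibitem{DFST} S. Das Gupta, R. M. Freund, X. A. Sun, and A. Taylor. Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530.
\bibitem{GTD} B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. \emph{Math. Program.}, 2025.
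\bibitem{HZ} W. W. Hager and H. Zhang. A new conjugate gradient method with guaranteed descent and an efficient line search. \emph{SIAM J. Optim.}, 16:170--192, 2005.
\bibitem{HeZ} C. He and S. Zhang. Heavy-ball method under randomized schedules. Preprint, 2026. (Authors, title, and content cited from memory; not verified.)
\bibitem{Karcher} H. Karcher. Riemannian center of mass and mollifier smoothing. \emph{Comm. Pure Appl. Math.}, 30:509--541, 1977.
\bibitem{KV} S. Karimi and S. Vavasis. Nonlinear conjugate gradient for smooth convex functions. arXiv:2111.11613.
\bibitem{Kiwiel} K. C. Kiwiel. An aggregate subgradient method for nonsmooth convex minimization. \emph{Math. Program.}, 27:320--341, 1983.
\bibitem{KDG} I. Kuruzov, I. Dorofeev, and A. Gasnikov. Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727.
\bibitem{MZ} J. Ma and J. Zhang. A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656.
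\bibitem{NY} A. S. Nemirovsky and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{SSI} H. Sakai, H. Sato, and H. Iiduka. Global convergence of Hager--Zhang type Riemannian conjugate gradient method. arXiv:2207.01855.
\bibitem{Sakai} T. Sakai. \emph{Riemannian Geometry}. American Mathematical Society, 1996.
\bibitem{SL} R. Shen and Y. T. Lee. The randomized midpoint method for log-concave sampling. In \emph{Advances in Neural Information Processing Systems}, 2019.
\bibitem{Wolfe} P. Wolfe. A method of conjugate subgradients for minimizing nondifferentiable functions. \emph{Math. Program. Study}, 3:145--173, 1975.
\end{thebibliography}

\end{document}
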